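# EQUI Has the Optimal Asymptotic Competitive Ratio among Blind Policies for Poisson Streams of Parallel Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

EQUI divides a machine's cores evenly among the jobs present. For arbitrary parallel jobs and adversarial arrivals, it is not competitive with less than twice the cores of the optimal schedule. We show that Poisson arrivals remove this factor of two. Our jobs are i.i.d., and each is either a DAG of tasks or a sequence of phases with arbitrary sizes and concave speedup functions. Cores may be allocated fractionally.

With $1+\epsilon$ times the cores, EQUI's mean response time is at most $4(1+1/\epsilon)$ times that of the best offline schedule. This bound falls to $1+1/\epsilon$ as the optimal mean number of jobs tends to infinity. No *blind* policy, meaning one that observes only arrivals and completions, achieves a smaller limit. The fixed-width policy JSQ-Chunk, with a suitable number of chunks, achieves the same limit.

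A policy that sees each job's current phase can make the loss additive. For DAG jobs on $n$ cores at load $\rho<1$, it gives every job expected response time $\text{span}+\text{work}/(n(1-\rho))$.

## 1 Introduction

### Scheduling Without Speedup Information

Berg, Dorsman and Harchol-Balter [1] proved that EQUI minimizes mean response time when all jobs share one speedup function and have exponentially distributed sizes. They named three open directions: general job sizes, speedup functions drawn from a distribution, and jobs with internal dependencies.

They also found that EQUI stops being optimal once there are two speedup functions. The policies that beat it, however, must be told how well each job parallelizes. This information is hard to obtain, and it changes as a job runs. We therefore allow all three generalizations at once and ask two questions. How much does EQUI lose? Can any policy with the same information lose less?

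### Prior Work

Worst-case analysis already treats jobs in this generality. Edmonds [2] showed that EQUI is $O(1+1/\epsilon)$-competitive with $2+\epsilon$ times the resources. Below the factor 2 its ratio is unbounded [2, 3]. LAPS [4] is $O(1/\epsilon^2)$-competitive at speed $1+\epsilon$, but it must be tuned to $\epsilon$. Guarantees at speed $1+\epsilon$ are also known for DAG jobs [5, 6].

The closest stochastic results assume that speedups are known. Li, Harchol-Balter and Berg [7] give mean-field optimal policies for finitely many single-phase classes. Berg et al. treat classes with fixed parallelism limits [8], and Markovian jobs with sequential and fully parallel phases [9].

For general sizes, the analysis of JSQ-Chunk in [1] relies on the near-insensitivity of Join-Shortest-Queue (JSQ), which was observed largely by simulation [10]. JSQ is known to be stable [11]. For Join-Idle-Queue with general sizes, Foss and Stolyar [12] proved that queueing vanishes in large systems at loads below $1/2$.

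We borrow several ideas. Replacing the core limit by an average budget follows [7]. The bound on fixed-width running times goes back to [2, 13]. Comparison with an insensitive queue follows Bonald and Proutière [14], and the allocation in Section 4 is their store-and-forward allocation [15]. Describing busy servers by service start times follows Reed [16].

### Our Model

Jobs arrive at an initially empty $n$-core machine as a Poisson process of rate $\Lambda$. They are i.i.d. and independent of the arrival times.

A *phase job* is a finite sequence of phases. Phase $i$ has size $x_i>0$ and runs at speed $s_i(k)$ on $k$ cores. Each $s_i$ is non-decreasing and concave, with $s_i(k)=k$ for $k\le1$. The number of phases, their sizes and their speedup functions may have any joint distribution. We write
$$X_k=\sum_i \frac{x_i}{s_i(k)},\qquad R_k=\Lambda\,\mathbb E[X_k],$$
so $X_k$ is the job's running time on $k$ dedicated cores.

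A *DAG job* is a finite set of sequential tasks with precedence constraints. Its *work* $W$ is its total size, and its *span* $S$ is the length of its longest path. Under our policies, a job's cores are shared evenly among its $K$ ready tasks. Tasks then finish in the same order as on unlimited cores. Hence a DAG job behaves as a phase job with speedup functions $\min(k,K)$, and
$$X_k\le S+W/k. \tag{1}$$

Allocations are real numbers summing to at most $n$, and changing them is free. A job may also hold $k\le n$ cores for a fraction $\phi$ of the time. It then uses $\phi k$ cores and runs at speed $\phi s(k)\le s(\phi k)$.

#### The Problem

Let $N(t)$ be the number of jobs present. We set
$$\mathbb E[N]=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[N(u)]\,du$$
and, following Little's law, $\mathbb E[T]=\mathbb E[N]/\Lambda$.

Our benchmark has $n'=n/(1+\epsilon)$ cores. Let $N^*$ be the infimum of $\mathbb E[N]$ over all schedules on $n'$ cores. These schedules may know every job and the whole future, and may choose which ready tasks to run. We assume $N^*<\infty$.

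A policy is *blind* if its allocations depend only on arrival times, past completions and its own randomness. It may know the job distribution and all future arrival times. As in [2], it cannot see whether a job makes use of its cores.

### Contributions

#### Contribution 1: EQUI Needs Only $1+\epsilon$ Times the Cores

For every workload in our model and every $\epsilon>0$, we prove
$$\mathbb E[N]^{\rm EQUI}\le\Big(1+\frac1\epsilon\Big)\Big(1+\min\big\{1,1/\sqrt{N^*}\big\}\Big)^2N^* .$$
EQUI has no parameters, so this holds for all $\epsilon$ at once (Theorem 2.3).

#### Contribution 2: A Matching Lower Bound

On suitable fork-join workloads with $N^*\to\infty$, every blind policy has ratio at least $1+1/\epsilon-o(1)$ (Theorem 2.6).

#### Contribution 3: Fixed-Width Scheduling

With a suitable number of chunks, JSQ-Chunk has ratio at most $1+1/\epsilon+o(1)$ as $N^*\to\infty$ (Theorem 3.4). The main step concerns JSQ on $c$ processor-sharing servers with at least $20\sqrt{c\log c}$ spare servers. We prove a bound for this system that is uniform over all size distributions.

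#### Contribution 4: The Value of Seeing Phases

A policy that knows the job distribution and sees current speedup functions can come arbitrarily close to $N^*+1/\epsilon$. For DAG jobs at load $\rho<1$, it achieves $S+W/(n(1-\rho))$ using only the numbers of ready tasks. When work is exponential, hidden and independent of the parallelism profile, we show that this is asymptotically optimal without extra cores (Section 4).

## 2 EQUI: An Asymptotically Optimal Blind Policy

### 2.1 A Bound on Every Schedule

Suppose that a second of response time costs 1 and a core-second costs $\nu>0$. The least cost of running a job is then
$$C_\nu=\sum_i x_i\inf_{\kappa>0}\frac{1+\nu\kappa}{s_i(\kappa)} .$$

**Lemma 2.1.** *For all $\nu,k>0$,*
$$\Lambda\,\mathbb E[C_\nu]\le N^*+\nu n'\min(1,N^*)\qquad\text{and}\qquad R_k\le N^*+\frac{n'}{k}\min(1,N^*).$$

*Proof.* Fix a schedule on $n'$ cores with $\mathbb E[N]<\infty$. A job with response time $T$ that uses $V$ core-seconds satisfies $C_\nu\le T+\nu V$. For a phase job, using $\kappa$ cores for time $dt$ costs $(1+\nu\kappa)dt$ and completes at most $s_i(\kappa)dt$ of the phase. For a DAG job, taking $\kappa=K$ gives $C_\nu\le S+\nu W\le T+\nu V$.

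Fix $D,h>0$. Let $T^D=\min(T,D)$, and let $V^D$ count the core-seconds used up to age $D$. Then
$$\min(C_\nu,h)\le(1+h/D)\,T^D+\nu V^D .$$
Summing over the arrivals in $[0,t]$, we have
$$\sum T^D\le\int_0^{t+D}N(u)\,du,\qquad \sum V^D\le n'\int_0^{t+D}\min(1,N(u))\,du. \tag{2}$$
Take expectations, divide by $t$, and let $t$, $D$ and $h$ tend to infinity in that order. Taking the infimum over schedules proves the first claim.

Monotonicity and concavity give $s(\kappa)\le(1+\kappa/k)s(k)$. Thus $X_k\le C_{1/k}$, which proves the second claim. ∎

### 2.2 Proving that EQUI is Competitive

We use the insensitivity of symmetric queues [17, §3.3]. Suppose that arrivals are Poisson with offered load $R<\theta$, and that each of $\ell$ jobs present is served at rate $\min(1,\theta/\ell)$. Then, for every size distribution, the long-run probability of $\ell$ jobs is proportional to $R^\ell/\prod_{i\le\ell}\min(i,\theta)$.

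**Lemma 2.2.** *Let $L>0$ and $0<\rho<1$. If $R_k\le L+\rho n/k$ for all $k>0$, then*
$$\mathbb E[N]^{\rm EQUI}\le\frac{(\sqrt L+\sqrt\rho)^2}{1-\rho}.$$

*Proof.* Put $d=\sqrt{L/\rho}$, $\theta=(L+d)/(1-\rho)$ and $k=n/\theta$. Then
$$R_k\le\theta-d=\frac{L+\rho d}{1-\rho}.$$

Measure a job's progress by the time it would take to reach the same point on $k$ cores. The job leaves when its progress reaches $X_k$. Under EQUI, in every phase, progress grows at rate
$$\frac{s(n/N)}{s(k)}\ge\min(1,\theta/N).$$

Feed the same jobs, with sizes $X_k$, to the symmetric queue above, and let $\tilde N$ be its population. We claim that every job has at least as much progress under EQUI. Suppose this holds at an arrival or departure in either system. Then $N\le\tilde N$ until the next such event, so every job still present under EQUI advances at least as fast there. The claim follows by induction, and hence $N\le\tilde N$ at all times.

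In steady state $\mathbb E[\min(\tilde N,\theta)]=R_k$. From $\lfloor\theta\rfloor$ upward, the probabilities are geometric with ratio $R_k/\theta$. Thus $\mathbb E[(\tilde N-\theta)^+]\le R_k/(\theta-R_k)$, and
$$\mathbb E[\tilde N]\le R_k\Big(1+\frac1d\Big)\le\frac{(L+\rho d)(1+1/d)}{1-\rho}=\frac{(\sqrt L+\sqrt\rho)^2}{1-\rho}.\qquad∎$$

**Theorem 2.3.** *For every Poisson stream of i.i.d. phase or DAG jobs and every $\epsilon>0$,*
$$\mathbb E[N]^{\rm EQUI}\le\Big(1+\frac1\epsilon\Big)\Big(\sqrt{N^*}+\sqrt{\min(1,N^*)}\Big)^2\le4\Big(1+\frac1\epsilon\Big)N^*.$$

*Proof.* By Lemma 2.1, Lemma 2.2 applies with $L=N^*$ and $\rho=\min(1,N^*)/(1+\epsilon)$. Moreover, $1/(1-\rho)\le1+1/\epsilon$. ∎

If EQUI instead has $n'$ cores of speed $1+\epsilon$, then $R_k$ is divided by $1+\epsilon$, and the same argument gives the ratio $4/\epsilon$. Combining Lemma 2.2 with (1) also gives an explicit bound.

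**Corollary 2.4.** *For DAG jobs with $\rho=\Lambda\mathbb E[W]/n<1$,*
$$\mathbb E[T]^{\rm EQUI}\le\frac{\big(\sqrt{\mathbb E[S]}+\sqrt{\mathbb E[W]/n}\big)^2}{1-\rho}.$$

### 2.3 No Blind Policy Does Better

Consider a fork-join job made of independent rounds. Each round has one sequential task, whose size is exponential with mean $q$. It is followed by $n$ equal parallel tasks, whose total size is independently exponential with mean $qP$. After each round the job ends with probability $q$. Its mean sequential work is thus 1, and its mean parallel work is $P$.

A blind policy must either waste cores in the sequential phases or slow down the parallel ones. The next lemma shows that this remains true however the allocation varies over time.

**Lemma 2.5.** *Run this job under an allocation that is a fixed function of its age and is eventually one full core. Let $T$ be its response time and $V$ the core-seconds allocated to it. For every $\gamma>0$,*
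$$\mathbb E[T]+\frac1{\gamma^2}\Big(\frac{\mathbb E[V]}P-1+q\Big)\ge1+\frac2\gamma .$$

*Proof.* See Appendix 6.1. ∎

**Theorem 2.6.** *Fix $\epsilon\ge0$. For all large $n$ there is a Poisson stream of i.i.d. fork-join jobs with $\sqrt n\le N^*\le\sqrt n+n^{1/4}$ on which every blind policy has*
$$\mathbb E[N]\ge(1+1/\gamma_n)\sqrt n,\qquad\text{where }0<\gamma_n\to\epsilon .$$

*Proof.* Take $\Lambda=\sqrt n$ and $q=n^{-1/4}$, and define $P$ by $\Lambda(1+P)=(1-q)n'$. The mean span is $1+P/n$, so $N^*\ge\sqrt n$. Theorem 4.2 below, applied on $n'$ cores, gives
$$N^*\le\Lambda(1+P/n)+\frac{1-q}{q}\le\sqrt n+n^{1/4}.$$

Now fix a blind policy with $\mathbb E[N]<\infty$, and fix a job. Condition on all arrival times, all other jobs and the policy's randomness. Until the job finishes, the policy sees exactly what it would see if the job never finished. The job's allocation is therefore a fixed function of its age, independent of its phases.

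Replace this allocation by one full core after age $D$. The response time becomes $T^D+Q$ and the core-seconds become $V^D+Q$, where $Q$ is the work left at age $D$. By memorylessness,
$$\mathbb E[Q]\le(1+P)\Pr(T>D)\le(1+P)\,\mathbb E[T^D]/D .$$
Apply Lemma 2.5, sum over the arrivals in $[0,t]$, and use (2) with $n$ in place of $n'$. Taking expectations, dividing by $\Lambda t$, and letting $t$ and then $D$ tend to infinity yields
$$\frac{\mathbb E[N]}\Lambda+\frac1{\gamma^2}\Big(\frac n{\Lambda P}-1+q\Big)\ge1+\frac2\gamma .$$
Choose $\gamma=\gamma_n=n/(\Lambda P)-1+q$, which tends to $\epsilon$. ∎

For $\epsilon>0$, Theorems 2.3 and 2.6 identify $1+1/\epsilon$ as the optimal asymptotic ratio. For $\epsilon=0$, no blind policy has a bounded ratio.

## 3 Fixed-Width Policies

JSQ-Chunk [1] divides the machine into $c$ chunks of $k=n/c$ cores. Each arrival joins a chunk with the fewest jobs, with ties broken at random, and time-shares that chunk until it finishes. The policy is blind and never resizes or moves a job. It is exactly JSQ on $c$ processor-sharing servers with job sizes $X_k$.

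### 3.1 JSQ with General Size Distributions

We control only the mean of $X_k$, so we need a bound that depends on nothing else.

**Theorem 3.1.** *Consider JSQ on $c\ge2$ unit-speed processor-sharing servers, with Poisson arrivals and i.i.d. sizes $Y>0$. If*
$$R:=\Lambda\mathbb E[Y]\le c-20\sqrt{c\log c},$$
*then $\mathbb E[N]\le R+1$.*

Put $\delta=1-R/c$, so that $c\delta^2\ge400\log c$. In particular, $c>200$ and $\delta\ge c^{-1/2}$. Let $B$ be the number of busy servers. Let $M$ be the longest queue length, with $M=1$ in an empty system. For an arbitrary horizon $t$, write $\langle f\rangle=\frac1t\int_0^t\mathbb E[f(u)]\,du$. Theorem 3.1 rests on two lemmas, both under its hypotheses.

**Lemma 3.2.** $\langle\mathbf 1\{B=c\}\rangle\le(19/\delta)\,e^{-c\delta^2/36}$.

**Lemma 3.3.** $\langle M^2\rangle\le(25/\delta)^3$.

*Proofs.* See Appendices 6.2 and 6.3. ∎

*Proof of Theorem 3.1.* At any server, every job but the oldest found all servers busy when it arrived. So whenever $M\ge2$, such jobs receive service at total rate at least $1/2$. Comparing this with the work they bring gives
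$$\langle\mathbf 1\{M\ge2\}\rangle\le2R\,\langle\mathbf 1\{B=c\}\rangle .$$
We also have $\langle B\rangle\le R$ and $N-B\le cM\,\mathbf 1\{M\ge2\}$. By Cauchy–Schwarz,
$$\langle N\rangle-R\le c\Big(\frac{25}\delta\Big)^{3/2}\Big(\frac{38c}\delta\Big)^{1/2}e^{-c\delta^2/72}\le800\,c^{5/2-400/72}<1.\qquad∎$$

Since $\mathbb E[N]\ge R$, this also proves the limit $\mathbb E[T]\to\mathbb E[X_k]$ used in [1, Lemma 4.1], uniformly over size distributions.

### 3.2 JSQ-Chunk Attains the Optimal Ratio

**Theorem 3.4.** *Fix $\epsilon>0$ and any workload in our model. Let $c\ge2$ be the least integer with $c\epsilon/(1+\epsilon)\ge N^*+20\sqrt{c\log c}$. JSQ-Chunk with $c$ chunks has $\mathbb E[N]\le c$. As $N^*\to\infty$,*
$$c=(1+1/\epsilon)N^*+O_\epsilon\big(\sqrt{N^*\log N^*}\big).$$

*Proof.* Lemma 2.1 gives $R_{n/c}\le N^*+c/(1+\epsilon)\le c-20\sqrt{c\log c}$. Theorem 3.1 then gives $\mathbb E[N]\le R_{n/c}+1\le c$. The expansion follows from the definition of $c$. ∎

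## 4 Policies That See the Current Phase

### 4.1 The SOFT-EQUI Policy

A *plan* gives each phase a width $\kappa_i>0$. The width may depend on the phase's speedup function and on a random variable drawn independently for each job. Run alone at these widths, a job would take time $\tau$ and use $w$ core-seconds, where
$$\tau=\sum_i\frac{x_i}{s_i(\kappa_i)},\qquad w=\sum_i\frac{\kappa_ix_i}{s_i(\kappa_i)} .$$
Put $L=\Lambda\mathbb E[\tau]$ and $\rho=\Lambda\mathbb E[w]/n$, and assume $L<\infty$ and $\rho<1$.

For a set $A$ of jobs with current widths $\kappa_j$, define
$$\Psi(A)=\int_0^\infty e^{-y}\prod_{j\in A}\Big(1+\frac{y\kappa_j}n\Big)dy,\qquad r_j=\frac{\Psi(A\setminus j)}{\Psi(A)}\le1 .$$
SOFT-EQUI runs job $j$ at exactly $r_j$ times its planned speed. By concavity this takes at most $r_j\kappa_j$ cores. Integration by parts gives $\sum_j\kappa_j\Psi(A\setminus j)=n(\Psi(A)-1)$, so the allocation is feasible. It uses no job sizes.

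This is the store-and-forward allocation of [15], with widths acting as rate limits. Its product form is known. We include a proof because our job types may form a continuum. Describe each job present by its type $J$, which includes its planned widths, and by its elapsed planned time $u\in[0,\tau(J))$.

**Lemma 4.1.** *The long-run state under SOFT-EQUI can be sampled as follows. Draw $y$ exponentially with rate $1-\rho$. Then draw a Poisson process of jobs with intensity $(1+y\kappa/n)\,\Lambda\Pr(dJ)\,du$, where $\kappa$ is the width at $(J,u)$.*

*Proof.* See Appendix 6.4. ∎

**Theorem 4.2.** *Under SOFT-EQUI in steady state,*
$$\mathbb E[T\mid J]=\tau+\frac w{n(1-\rho)},\qquad \mathbb E[N]=L+\frac\rho{1-\rho}.$$
*For DAG jobs, the plan $\kappa=K$ has $\tau=S$ and $w=W$.*

*Proof.* By Lemma 4.1, the mean number of jobs with type in a set $\mathcal J$ is $\Lambda\,\mathbb E[(\tau+w/(n(1-\rho)))\mathbf 1_{\mathcal J}]$. Apply Little's law to these jobs. ∎

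### 4.2 SOFT-EQUI is Near-Optimal

No schedule finishes a DAG job faster than its span. For DAG jobs, SOFT-EQUI is therefore within $\rho/(1-\rho)$ jobs of the offline optimum on the same machine. For general speedup functions we have the following.

**Corollary 4.3.** *For every workload in our model and all $\epsilon,\eta>0$, some plan gives $\mathbb E[N]\le N^*+1/\epsilon+\eta$.*

*Proof.* Let $\mathcal A$ be the set of pairs that are coordinatewise at least $(\Lambda\mathbb E[\tau],\Lambda\mathbb E[w])$ for some plan. Plans can be mixed at random, so $\mathcal A$ is convex. Choosing widths that nearly attain the infima in $C_\nu$, Lemma 2.1 gives
$$\inf_{(\alpha,\beta)\in\mathcal A}(\alpha+\nu\beta)\le N^*+\nu n'\qquad\text{for all }\nu>0 .$$
The set $\mathcal A$ is upward closed and lies in the positive quadrant. Hence any point outside its closure is strictly separated from it by one of these functionals. So $(N^*,n')$ lies in the closure, and Theorem 4.2 completes the proof. ∎

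### 4.3 Exponentially Distributed Work

We now extend the exponential model of [1] to jobs whose parallelism changes. Each job has a random *profile*, an infinite sequence of phases with speedup functions $\min(k,K_i)$ and infinite total size. The job ends when its completed work reaches an independent $W\sim\mathrm{Exp}(\mu)$. Let $S$ be its running time on unlimited cores, $L=\Lambda\mathbb E[S]$, and $\rho=\Lambda/(n\mu)<1$.

**Theorem 4.4.** *In this model, every policy on $n$ cores that knows neither the values $W$ nor future arrivals satisfies*
$$\mathbb E[N]\ge L+\frac\rho{1-\rho}-\sqrt{2L\log\frac1{1-\rho}},$$
*even if it knows the profiles.*

*Proof.* Assume $\mathbb E[N]<\infty$. Then $\mathbb E[N(t)]$ is bounded along some sequence $t\to\infty$. In this proof $\langle\cdot\rangle$ denotes the limit of time-averaged expectations along a suitable subsequence.

Let $n(1-I)$ be the total speed of all jobs. Then $0\le I\le1$, and departures occur at rate $n\mu(1-I)$. Both $N$ and $\sum_{i\le N}\min(i,h)$ have zero average drift, for each positive integer $h$. This gives $\langle I\rangle=1-\rho$ and
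$$(1-\rho)\langle\min(N,h)\rangle=\rho\langle\mathbf 1\{N<h\}\rangle+\langle I\min(N,h)\rangle .$$
Let $N_\infty\le N$ be the population on unlimited cores, which is Poisson with mean tending to $L$. Letting $h\to\infty$ gives
$$(1-\rho)\,\mathbb E[N]\ge\rho+\langle IN_\infty\rangle .$$
For $y>0$, Jensen's inequality and $I\le1$ give
$$\exp\Big(\frac{y\langle I(L-N_\infty)\rangle}{1-\rho}\Big)\le\frac{\langle e^{y(L-N_\infty)}\rangle}{1-\rho}\le\frac{e^{y^2L/2}}{1-\rho}.$$
Taking logarithms and optimizing over $y$ proves the claim. ∎

SOFT-EQUI achieves $m=L+\rho/(1-\rho)$, so it is within $\sqrt{2m\log(1+m)}$ jobs of the best such policy. Its ratio tends to 1 whenever $m\to\infty$, however the load, the number of cores and the profiles vary.

## 5 Conclusion and Future Work

**Summary:** For Poisson streams of i.i.d. parallel jobs, the best asymptotic ratio of a blind policy with $1+\epsilon$ times the cores is $1+1/\epsilon$. EQUI achieves it without tuning, and JSQ-Chunk achieves it with one tuned parameter. Seeing the current phase reduces the loss to about $1/\epsilon$ additional jobs.

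**Limitations and Future Work:** We assume fractional allocations and free preemption. The upper and lower ratios meet only as $N^*\to\infty$. Theorem 2.6 does not cover policies that detect and reclaim unused cores. Theorem 3.1 does not cover JSQ with very few spare servers, and Theorem 4.4 requires exponential work.

## 6 Appendix

### 6.1 Proof of Lemma 2.5

At age $t$, let $k(t)$ be the allocation. It is also the job's speed in a parallel phase. Let $\sigma(t)\le1$ be its speed in a sequential phase. Let $a(t)$ and $b(t)$ be the probabilities of being in a sequential and a parallel phase. Put $f=a\sigma$ and $g=bk/P$. Then
$$qa'=-f+(1-q)g,\qquad qb'=f-g,\qquad\int f=\int g=1 .$$
Moreover,
$$\mathbb E[T]=\int(a+b)\ge1+\int b,\qquad\mathbb E[V]=P+\int ka. \tag{3}$$

Until service begins, $a=1$ and $b=0$. Afterwards both are positive. The function
$$\Phi=a\log\frac a{a+b}+b\log\frac b{a+b}$$
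tends to 0 both at the start of service and at infinity. In between,
$$q\Phi'=f\log\frac ba+g\Big[(1-q)\log\frac ab+q\log\Big(1+\frac ab\Big)\Big]\le f\log\frac ba+g\log\Big(\frac ab+q\Big),$$
by concavity of the logarithm.

Bound the first logarithm on the right using $\log z\le\gamma z-1-\log\gamma$. Bound the second using $\log z\le z/\gamma-1+\log\gamma$. Since $fb/a\le b$ and $ga/b=ka/P$, integration gives
$$0\le\gamma\int b+\frac1\gamma\Big(\frac1P\int ka+q\Big)-2 .$$
Dividing by $\gamma$ and using (3) proves the lemma. ∎

### 6.2 Proof of Lemma 3.2

Put $\beta=e^{-c\delta^2/36}$ and $\bar F(x)=\Pr(Y>x)$. Let $b_j$ be job $j$'s arrival time plus the workload it finds at its server. This would be its start time under first-come-first-served. A server's workload does not depend on its service order, so
$$B(u)=\sum_j\mathbf 1\{b_j\le u<b_j+Y_j\}.$$

Let $G(u)=\sum_{b_j\le u}\bar F(u-b_j)$. The size $Y_j$ is independent of $b_j$ and of the history before job $j$ arrives. Revealing sizes in order of arrival therefore gives
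$$\mathbb E\exp\big(yB(u)-(e^y-1)G(u)\big)\le1\qquad(y>0).$$
Call time $u$ *exceptional* if $B(u)=c$ and $G(u)\le(1-\delta/2)c$. Taking $e^{-y}=1-\delta/2$ shows that this has probability at most $e^{-c\delta^2/8}\le\beta$.

Let $Z$ be the content of an initially empty buffer that gains 1 at each $b_j$ and drains at rate $(1+\delta/4)\Lambda$ while positive. The interval $(u-x,u]$ contains at most $Z(u)+(1+\delta/4)\Lambda x$ start times. Averaging over $x$ with the law of $Y$ gives
$$G\le Z+(1+\delta/4)R\le Z+(1-3\delta/4)c .$$
So at non-exceptional times, $B=c$ implies $Z\ge\delta c/4$. Define
$$\psi(z)=\min\big\{1,(1+\delta/8)^{z-\delta c/4}\big\}.$$
Then $\psi(0)\le\beta$, because $\log(1+\delta/8)\ge\delta/9$. We also have
$$\mathbf 1\{B=c\}\le\psi(Z)\mathbf 1\{B=c\}+\mathbf 1\{\text{exceptional}\}. \tag{4}$$

The potential $\int_0^Z\psi$ starts at 0 and is non-negative, so its total decrease is at most its total increase. It changes in three ways.

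- Draining lowers it at rate at least $(1+\delta/4)\Lambda(\psi(Z)-\beta)$.
- A job that finds an idle server starts at once and raises it by at most $(1+\delta/8)\psi(Z)$.
- Any other job raises it by at most 1, whenever that job starts.

Poisson arrivals see time averages, so (4) gives
$$(1+\delta/4)\big(\langle\psi(Z)\rangle-\beta\big)\le(1+\delta/8)\langle\psi(Z)\rangle+\beta .$$
Thus $\langle\psi(Z)\rangle\le18\beta/\delta$. Applying (4) again proves the lemma. ∎

### 6.3 Proof of Lemma 3.3

We change the clock by $dv=dt/M$. On the new clock every job is served at rate at least 1, and arrivals have intensity $\Lambda M$. Let $v_j$ be job $j$'s arrival time on this clock. The job can be present at $v$ only if $v_j\le v<v_j+Y_j$.

Put $p=\lceil\delta c\rceil$, so that $3\le p\le\min(c,2\delta c)$. Define
$$\|f\|=\Big(\frac1t\int_0^t\mathbb E|f(v)|^p\,dv\Big)^{1/p}.$$
Since $M$ is at most one plus the number of arrivals, it is dominated by a Yule process. Hence $\|M\|<\infty$.

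*The longest queue bounds the average queue.* Fix $v$, and let $\hat N(v)\ge N(v)$ count the jobs with $v_j\le v<v_j+Y_j$. Counted in order of arrival, these jobs have total compensator
$$A(v)=\Lambda\int_0^vM(u)\bar F(v-u)\,du .$$
So $\mathbb E\exp(y\hat N-(e^y-1)A)\le1$. With $y=\delta/2$, this implies $\Pr(\hat N-(1+y)A>z)\le e^{-yz}$. Minkowski's inequality gives $\|A\|\le R\|M\|$, and therefore
$$\|N\|\le(1+y)R\|M\|+p/y .$$
For $H=1+N/c$ we obtain
$$\|H\|\le5+(1-\delta/2)\|M\|. \tag{5}$$

*The average queue bounds the longest queue.* Suppose job $j$ is the $i$th oldest at its server. It joined a shortest queue and found at least $i-1$ jobs there, so $i\le H(v_j-)$. Applying $m^p\le p\sum_{i\le m}i^{p-1}$ to a longest queue gives
$$M(v)^p\le1+p\sum_jH(v_j-)^{p-1}\,\mathbf 1\{v_j\le v<v_j+Y_j\}.$$
Average over $v$, using the arrival intensity $\Lambda M$ and Hölder's inequality. Since $M,H\ge1$,
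$$\|M\|^p\le1+pR\,\|M\|\,\|H\|^{p-1}\le2pc\,\|M\|\,\|H\|^{p-1}.$$
Our choice of $p$ ensures that
$$\frac{\log(2pc)}{p-1}\le\frac{6\log c}{\delta c}\le\frac\delta5\le\log(1+\delta/4).$$
Thus $\|M\|\le(1+\delta/4)\|H\|$. Together with (5), this gives $\|M\|\le25/\delta$.

Finally, $M^2dt=M^3dv$, and the new clock never runs ahead of real time. Hence $\langle M^2\rangle\le\|M\|^3\le(25/\delta)^3$. ∎

### 6.4 Proof of Lemma 4.1

Let $m(dJ,du)=\Lambda\Pr(dJ)\,du$. Let $\pi$ be the measure on finite sets of jobs that equals $\Psi\,m^{\otimes\ell}/\ell!$ on sets of size $\ell$. Its total mass is
$$\int_0^\infty e^{-y}e^{L+\rho y}\,dy=\frac{e^L}{1-\rho},$$
and its normalization is the distribution in the lemma.

Call arrivals and phase completions *events*. Define a measure $\xi$ on post-event states as the sum of two parts:

1. The measure $\Lambda\pi$.
2. A set weighted by $\pi$, together with one more job at the start of one of its phases. Each phase of type $J$ has weight $\Lambda\Pr(dJ)$.

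We first show that running from $\xi$ until the next event has occupation measure $\pi$. Between events, $\Psi$ and all velocities are constant. Trace a state $A$ backward until, after time $t$, some job $j$ is at the start of its phase. The two parts of $\xi$ contribute the density
$$\int_0^t\Lambda\Psi(A)e^{-\Lambda u}\,du+\frac{\Psi(A\setminus j)}{r_j}e^{-\Lambda t}=\Psi(A),$$
as required.

Next we show that $\xi$ is invariant for the chain of post-event states. Arrivals produce part 2 for first phases. Completions of job $j$'s phase have flux $r_j\Psi(A)=\Psi(A\setminus j)$. If the phase is not the last, this produces part 2 for the next phase. If it is the last, integrating over $J$ produces part 1.

The empty state has $\xi$-mass $\Lambda$. Iterating the invariance equation shows that $\xi$ dominates $\Lambda$ times the expected visit measure of one cycle from the empty state. Since $\pi$ is finite, cycles have finite mean length, and this cycle measure is itself invariant.

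The difference of the two measures is then invariant and gives no mass to the empty state. Every state reaches the empty state with positive probability, so the difference is zero. The renewal-reward theorem now identifies the normalized $\pi$ as the long-run distribution. ∎
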